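# Smooth Connected Classes on the Hypersphere Are Nearly Linearly Separable

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Isola (2020) asked why the unit hypersphere is a good feature space. They suggested that connected sets with smooth boundaries should be nearly linearly separable there. We prove this and determine the sharp constants.

Suppose a class and its complement are connected, and their common boundary has principal curvatures at most $\kappa<1$ in absolute value. Then one hyperplane correctly classifies every point outside an explicit boundary layer, whose width does not depend on the dimension. For uniform features, the worst-case error of the best linear probe converges, as the dimension grows, to
$$\frac1\pi\arctan\frac{\kappa}{\sqrt{2(1-\kappa^2)}}.$$
The threshold $\kappa=1$ is exact, and no positive curvature bound has this effect in Euclidean space.

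The error formula comes from a limit law that expresses the performance of every linear probe through the class mean. This law also gives sharp guarantees in terms of boundary area and of alignment.

## 1. Introduction

Contrastive encoders usually normalize their outputs, and they are usually evaluated with a linear probe. Wang and Isola (2020) showed that the contrastive loss asymptotically favors *alignment* of positive pairs and *uniformity* on the hypersphere. They also observed that both properties track probe accuracy.

Their geometric explanation was that a spherical cap is cut out by a hyperplane. Classes are rarely caps, however. Their closing discussion therefore proposed extending the explanation to connected sets with smooth boundaries, as a route to understanding why the hypersphere is a good feature space.

There are two obstacles. First, smoothness is local, and a slightly curved boundary might fold back and cross the data many times. Second, uniform features on $\mathcal S^{m-1}$ concentrate within distance $O(m^{-1/2})$ of the boundary of any balanced class. Approximating that boundary to a small constant distance therefore says nothing about the error rate.

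We overcome both obstacles. Our main contributions are:

- We prove that a connected boundary with curvature below $1$ lies in a thin zone between two parallel hyperplanes, and we find the optimal width (Theorem 1).
- We prove a limit law for all linear probes under uniform features (Theorem 2). It requires smoothness only at a scale larger than $m^{-1/2}$, and it fails at that scale.
- We derive sharp bounds on probe error from boundary area, curvature and alignment (Theorem 3). For a smooth balanced class, the guarantee beats chance exactly when the area is below $\sqrt2$ times that of the equator.
- We determine the limiting worst-case error for connected classes at every curvature (Theorem 4).

## 2. Related Work

**Guarantees for linear probes.** Existing analyses rely on latent classes (Saunshi et al., 2019), spectra of augmentation graphs (HaoChen et al., 2021), or restricted encoder families (Parulekar et al., 2023). Balestriero and LeCun (2025) and Nicollier et al. (2026) motivate Gaussian and spherical features through the bias and variance of downstream estimators. We study approximation error: how well a hyperplane can fit a class that is not assumed to be linear.

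**Stability in isoperimetry.** Sets of nearly minimal Gaussian perimeter are close to half-spaces, with dimension-free estimates (Mossel and Neeman, 2015; Eldan, 2015; Barchiesi et al., 2017). These results need no smoothness. They do not identify the exact trade-off, or the area at which linear information can vanish. Barchiesi and Julin (2020) found the optimal constant for extremely unbalanced sets.

The value $\sqrt2$ arises as a high-dimensional limit in the antipodally symmetric isoperimetric problem (Viana, 2023). It also arises for the ball that Mossel and Neeman (2018) show to be uncorrelated with half-spaces. For smooth classes, we obtain the whole curve between area ratios $1$ and $\sqrt2$, without symmetry.

**Convexity and Gaussian approximation.** Our geometric argument applies the convexity theorem of do Carmo and Warner (1970) to parallel hypersurfaces, a classical device. Our probabilistic argument uses second-order Poincaré inequalities (Chatterjee, 2009; Nourdin et al., 2009). The closest work in method is Goldstein et al. (2017), which combines Stein's method with variance inequalities for projections onto convex cones. Herry et al. (2024) and Jones (2026) study related Gaussian limits of polynomials.

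## 3. Preliminaries on Linear Probes and Uniform Features

Let $m\ge4$, and let $\sigma$ be the uniform probability measure on $\mathcal S^{m-1}$. An encoder $f$ is *perfectly uniform* if its features have law $\sigma$. The metrics of Wang and Isola are
$$\mathcal L_{\rm align}=\mathbb E_{\rm pos}\|f(x)-f(y)\|^2,\qquad \mathcal L_{\rm uniform}(t)=\log\mathbb E_{\rm iid}\,e^{-t\|f(x)-f(y)\|^2}.$$

A *class* is a closed domain $A\subset\mathcal S^{m-1}$ with nonempty smooth boundary. Its boundary is connected exactly when both $A$ and its complement are connected.

A *linear probe* is a cap $B(e,R)$, with center $e$ and angular radius $R$. All distances on the sphere are angular. Under perfect uniformity, the best probe has error
$$\operatorname{err}(A)=\min_{H\text{ a cap}}\sigma(A\triangle H).$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For jointly Gaussian standard normals $Z,Z'$ with correlation $\varrho$, put
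$$\Gamma_\varrho(p,p')=\Pr[\Phi(Z)\le p,\ \Phi(Z')\le p'].$$
This function is 1-Lipschitz in each of $p$ and $p'$. Its $\varrho$-derivative is a bivariate normal density, so
$$|\Gamma_\varrho-\Gamma_{\varrho'}|\le\frac1{2\pi}|\arcsin\varrho-\arcsin\varrho'|.\tag{1}$$

## 4. Smooth Classes on the Hypersphere

We begin with an informal picture. In high dimension, the signed distance to a smooth boundary behaves like a linear function plus independent Gaussian noise. The noise consists of polynomial components of degree at least two. Per unit of variance, these use at least twice as much squared gradient as the linear part. The gradient of a distance function has length one, so its variance limits the amount of noise. Area and curvature both control that variance.

### 4.1. Quantifying Smoothness

**Definition (Curvature and reach).** The *curvature* $\kappa(A)$ is the largest absolute principal curvature of $\partial A$ within the sphere. The *reach* $r(A)$ is the largest $r\le\pi/2$ such that, at every boundary point, both tangent open caps of radius $r$ miss $\partial A$.

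A hemisphere has curvature $0$. In general $r(A)\le\operatorname{arccot}\kappa(A)$.

**Definition (Area and class mean).** Let $B$ be a cap with $\sigma(B)=\sigma(A)$. Define
$$P(A)=\frac{\operatorname{area}(\partial A)}{\operatorname{area}(\partial B)},\qquad \beta(A)=\frac{\int_Au\,d\sigma}{\|\int_Bu\,d\sigma\|},\qquad q(A)=\|\beta(A)\|.$$

Caps minimize area and maximize the length of the mean, so $P\ge1$ and $q\le1$. The *mean probe* is the cap of measure $\sigma(A)$ centered in the direction of $\beta(A)$. If $\beta(A)=0$, any center may be used.

### 4.2. Separation for Arbitrary Feature Distributions

**Theorem 1 (Separation outside a boundary layer).** Suppose $\partial A$ is connected and $\kappa(A)\le\kappa$, where $0<\kappa<1$. Then $r(A)\ge\operatorname{arccot}\kappa$. Moreover, some linear probe agrees with $A$ at every point whose distance from $\partial A$ exceeds
$$w(\kappa)=\arccos\sqrt{\frac{1-\kappa^2}{1+\kappa^2}}-\arctan\kappa .$$
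For every $m\ge4$, the constant $w(\kappa)$ is the smallest possible.

*Proof.* See Appendices A.1 and A.3.

The Euclidean situation is very different.

**Proposition 1 (Failure in Euclidean space).** Fix any absolutely continuous feature distribution on $\mathbb R^m$ and any $\kappa>0$. There are domains with connected smooth boundary of curvature at most $\kappa$ whose best linear probe has error arbitrarily close to $1/2$.

*Proof.* See Appendix A.1.

### 4.3. Limiting Behavior of Linear Probes

**Assumption.** For a fixed $\Lambda\ge2$, the class satisfies
$$1/\Lambda\le p:=\sigma(A)\le1-1/\Lambda,\qquad \min\{P(A),\kappa(A)\}\le\Lambda.\tag{2}$$

Under this assumption, constants in $O(\cdot)$ depend only on $\Lambda$. The small parameter is
$$\varepsilon=\frac1{r(A)\sqrt m}.$$

**Theorem 2 (Limit law for linear probes).** Under (2), every cap $H$ with center $e$ satisfies
$$\sigma(A\cap H)=\Gamma_{e\cdot\beta(A)}\big(p,\sigma(H)\big)+O(\varepsilon^{1/3}).$$
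Consequently:

1. The mean probe has error at most $\frac1\pi\arccos q(A)+O(\varepsilon^{1/3})$.
2. Every linear probe has error at least $\frac1\pi\arccos q(A)-O(\varepsilon^{1/3}+|p-\frac12|)$.

*Proof.* See Appendix A.2.

For balanced smooth classes, the mean probe is thus asymptotically optimal, and $q$ determines its error. It remains to bound $q$.

To include alignment, we model the features of a positive pair as $X/\|X\|$ and $Y/\|Y\|$. Here $X,Y$ are standard Gaussian vectors with correlation $\rho\in(0,1)$. Both features are uniform, and $\mathcal L_{\rm align}=2(1-\rho)+O(m^{-1/2})$. Let $\eta_\rho(A)$ be the probability that the two features receive different labels.

**Theorem 3 (Area, curvature and alignment).** Under (2), the following hold.

1. $q(A)^2\ge2-P(A)^2-O(\varepsilon)$.
2. If $\kappa(A)\le\kappa\le1$, then $q(A)^2\ge\dfrac{2-2\kappa^2}{2-\kappa^2}-O(\varepsilon)$.
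3. If $p=\frac12$, then $q(A)^2\ge\dfrac{\cos(\pi\eta_\rho(A))-\rho^2-O(\varepsilon^{1/3})}{\rho(1-\rho)}$.

*Proof.* See Appendix A.2.

Section 5 shows that all three bounds are asymptotically attained, for every value of $q$ in $(0,1)$.

For example, the first bound implies that when $P\le\sqrt2$,
$$\operatorname{err}(A)\le\frac1\pi\arcsin\sqrt{P^2-1}+O(\varepsilon^{1/3}).$$
This does not require connectedness. It also permits large curvature, provided the reach is much larger than $m^{-1/2}$.

For connected boundaries, Theorem 1 supplies the reach. This answers the question of Wang and Isola.

**Theorem 4 (Worst-case error).** Let $E_m(\kappa)$ be the supremum of $\operatorname{err}(A)$ over classes with connected boundary and $\kappa(A)\le\kappa$. Then
$$\lim_{m\to\infty}E_m(\kappa)=E(\kappa):=\begin{cases}\dfrac1\pi\arctan\dfrac{\kappa}{\sqrt{2(1-\kappa^2)}},&0<\kappa<1,\\[2mm] \dfrac12,&\kappa\ge1.\end{cases}$$
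For $0<\kappa<1$, we also have $E_m(\kappa)\le E(\kappa)+C_\kappa m^{-1/6}$.

*Proof.* See Appendix A.3.

**Relation with $\mathcal L_{\rm uniform}$.** Perfect uniformity can be replaced by a nearly optimal uniformity loss at a sufficiently fine scale.

**Proposition 2 (Approximate uniformity).** Suppose $\mathcal L_{\rm uniform}(t)$ for a feature law $\mu$ exceeds its value at $\sigma$ by $\Delta$. Under (2), every cap $H$ satisfies
$$|\mu(A\triangle H)-\sigma(A\triangle H)|\le\sqrt{e^\Delta-1}+O(\varepsilon^{1/3}+\lambda^{1/4}),\qquad \lambda=\frac{m^{3/2}}{r(A)\,t}.$$

*Proof.* See Appendix A.4.

## 5. Extremal Classes

One family of classes attains all our bounds. For $0<\kappa<1$, set
$$a=\sqrt{\frac{1-\kappa^2}{1+\kappa^2}},\qquad b=\sqrt{1-a^2}.$$
Write $u=(u_0,y,z)$, where $u_0$ is a scalar and the dimensions of $y$ and $z$ differ by at most one. Define
$$A_\kappa=\Big\{u_0\le0,\ au_0+b\|y\|\ge\tfrac b{\sqrt2}\Big\}\cup\Big\{u_0\ge0,\ -au_0+b\|z\|\le\tfrac b{\sqrt2}\Big\}.\tag{3}$$
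Its boundary is an equator bent into a saddle.

**Proposition 3 (Sharpness).** Arbitrarily small perturbations of $A_\kappa$ are classes with connected boundary and curvature at most $\kappa$. They can be chosen so that, as $m\to\infty$,
$$p\to\tfrac12,\qquad q^2\to\frac{2-2\kappa^2}{2-\kappa^2},\qquad P^2+q^2\to2,$$
and $\cos(\pi\eta_\rho)-\rho^2-q^2\rho(1-\rho)\to0$.

*Proof.* See Appendix A.3.

Table 1 evaluates the sharp bounds.

| Curvature $\kappa$ | 0.1 | 0.25 | 0.5 | 0.9 | $\to1$ |
|---|---|---|---|---|---|
| Boundary layer $w(\kappa)$ | 2.4° | 6.0° | 12.7° | 29.1° | 45° |
| Limiting error $E(\kappa)$ | 2.3% | 5.7% | 12.3% | 30.9% | 50% |

*Table 1. Worst cases for classes with connected boundary.*

**The hypotheses are needed.** Consider the band $\{|u_0|\le c/\sqrt m\}$. It is connected, but its complement is not. Its curvature tends to zero, its reach is of order $m^{-1/2}$, and $q=0$.

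When the band is balanced, its best probe has error $1/4$. Removing one polar cap attains this value, and antipodal symmetry prevents a smaller one. Theorem 4 therefore needs both sides to be connected, and the limit in Theorem 2 fails at reach $m^{-1/2}$. When the band has measure $0.9$, we get $P^2+q^2\to1.38\ldots$, so the area inequality fails at this scale as well.

## 6. Discussion

The results separate two roles of the hypersphere. Its geometry prevents a connected, mildly curved boundary from folding, which is what fails in Euclidean space. Its uniform measure then turns the remaining nonlinearity into Gaussian noise of a computable size.

The theorems concern binary population tasks. The convergence rates are not optimized, and Proposition 2 needs a much larger $t$ than is used in practice. Two questions remain open.

**Nonsmooth balanced classes.** The band that violates $P^2+q^2\ge2$ is unbalanced. We conjecture that balanced classes satisfy $P^2+q^2\ge2-o(1)$ with no smoothness assumption. We have not proved this.

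**Smoothness from training.** We assume that the class boundary is smooth in feature space. It would be valuable to know which encoders and augmentations produce such boundaries.

## References

- Balestriero, R. and LeCun, Y. LeJEPA: Provable and scalable self-supervised learning without the heuristics. arXiv:2511.08544, 2025.
- Barchiesi, M., Brancolini, A., and Julin, V. Sharp dimension free quantitative estimates for the Gaussian isoperimetric inequality. *Ann. Probab.*, 2017.
- Barchiesi, M. and Julin, V. Symmetry of minimizers of a Gaussian isoperimetric problem. *Probab. Theory Relat. Fields*, 2020.
- Chatterjee, S. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Relat. Fields*, 2009.
- do Carmo, M. and Warner, F. Rigidity and convexity of hypersurfaces in spheres. *J. Differential Geom.*, 1970.
- Eldan, R. A two-sided estimate for the Gaussian noise stability deficit. *Invent. Math.*, 2015.
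- Goldstein, L., Nourdin, I., and Peccati, G. Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. *Ann. Appl. Probab.*, 2017.
- HaoChen, J., Wei, C., Gaidon, A., and Ma, T. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- Herry, R., Malicet, D., and Poly, G. Limit distributions for polynomials with independent and identically distributed entries. arXiv:2412.06749, 2024.
- Jones, C. Regularity lemma for Gaussian polynomials. arXiv:2610.16180, 2026.
- Mossel, E. and Neeman, J. Robust dimension free isoperimetry in Gaussian space. *Ann. Probab.*, 2015.
- Mossel, E. and Neeman, J. Noise stability and correlation with half spaces. *Electron. J. Probab.*, 2018.
- Nicollier, L. et al. SPHERE-JEPA: Spherical prediction with homogeneous embeddings. arXiv:2605.26900, 2026.
- Nourdin, I. and Peccati, G. *Normal Approximations with Malliavin Calculus.* Cambridge University Press, 2012.
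- Nourdin, I., Peccati, G., and Reinert, G. Second order Poincaré inequalities and CLTs on Wiener space. *J. Funct. Anal.*, 2009.
- Parulekar, A. et al. InfoNCE loss provably learns cluster-preserving representations. *COLT*, 2023.
- Saunshi, N. et al. A theoretical analysis of contrastive unsupervised representation learning. *ICML*, 2019.
- Viana, C. Isoperimetry and volume preserving stability in real projective spaces. *J. Differential Geom.*, 2023.
- Wang, T. and Isola, P. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.

## Appendix A. Proofs

Let $\nu$ be the inward unit normal of $\partial A$. The principal curvatures $\kappa_i$ are the eigenvalues of $-d\nu$. For $u\in\partial A$, put
$$u_s=\cos s\,u+\sin s\,\nu,\qquad \nu_s=-\sin s\,u+\cos s\,\nu.$$
For $|s|<\operatorname{arccot}\kappa(A)$, differentiation shows that $u\mapsto u_s$ is an immersion with normal $\nu_s$. Its principal curvatures are
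$$\tan(s+\arctan\kappa_i).\tag{4}$$

### A.1. Proofs for Section 4.2

We use the following case of the theorem of do Carmo and Warner (1970).

**Lemma 1.** Let a compact, connected, orientable smooth manifold of dimension $n\ge2$ be immersed in $\mathcal S^{n+1}$ with all principal curvatures positive. Then it is embedded, and it bounds a convex body contained in an open hemisphere.

**Proof of Theorem 1, except sharpness.** Fix $s$ with $\pi/4<s<\operatorname{arccot}\kappa$.

**1. Each side is a neighborhood of a convex body.** The curvatures (4) are positive. By Lemma 1, the points $u_s$ form the boundary of a convex body $C_+$ with inward normal $\nu_s$. Thus $x\cdot\nu_s\ge0$ for all $x\in C_+$.

For $0\le h<\pi/2$, we have $u_{s-h}=\cos h\,u_s-\sin h\,\nu_s$. Hence $x\cdot u_{s-h}\le\cos h$ on $C_+$, with equality at $x=u_s$. This gives $\operatorname{dist}(u_{s-h},C_+)=h$.

Conversely, a point at distance $s$ from $C_+$ lies on the outward normal from its nearest point. Therefore
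$$\partial A=\{\operatorname{dist}(\cdot,C_+)=s\}.$$
The connected set $\{\operatorname{dist}(\cdot,C_+)<s\}$ is open and closed in the complement of $\partial A$. It contains $u_h$ for small $h>0$, so it is the interior of $A$.

Reversing the normal gives a convex body $C_-$ whose open $s$-neighborhood is $A^c$. The two neighborhoods are disjoint, so $\operatorname{dist}(C_+,C_-)\ge2s$. They contain the tangent open caps of radius $s$, so $r(A)\ge s$.

**2. The bodies lie in opposite caps.** Put $a_s^2=-\cos2s>0$. We have $x\cdot x'\le-a_s^2$ for every $x'\in C_-$ and every $x$ in the Euclidean convex hull of $C_+$.

Let $\alpha e$, with $\|e\|=1$, be the point of that hull nearest the origin. Then $a_s^2\le\alpha\le1$, and
$$x\cdot e\ge\alpha\ \text{ on }C_+,\qquad -x'\cdot e\ge a_s^2/\alpha\ \text{ on }C_-.$$
So $C_\pm\subset B(\pm e,R_\pm)$, where $\cos R_+\cos R_-=a_s^2$ and $R_\pm\le\pi-2s$. Concavity of $\log\cos$ gives $R_++R_-\le2\arccos a_s$.

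**3. The middle cap is the required probe.** The first two steps imply
$$B(e,\pi-R_--s)\subset A\subset B(e,R_++s).$$
Both radii lie in $[s,\pi-s]$, and they differ by at most $2\arccos a_s+2s-\pi$.

Let $s\uparrow\operatorname{arccot}\kappa$ and pass to a convergent subsequence. The radii then differ by at most $2w(\kappa)$. Take the concentric cap with the average radius. From any misclassified point, the meridian through $e$ meets $\partial A$ within distance $w(\kappa)$. ∎

**Proof of Proposition 1.** Consider the planar domain
$$\{z\in\mathbb C:\operatorname{Im}(ze^{i|z|^2})\ge0\}.$$
Its boundary is the connected curve $s\mapsto se^{-is^2}$, $s\in\mathbb R$. The curvature is at most $\sqrt{36s^2+16s^6}/(1+4s^4)$, which is bounded.

Dilate by a factor $R$ large enough to make the curvature at most $\kappa$. Take the product with $\mathbb R^{m-2}$, and translate by $-L$ in the first coordinate. The label is now the sign of
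$$\sin\big(\arg(z+L)+|z+L|^2/R^2\big).$$
On bounded sets, the phase has derivative $2L/R^2+O(1)$ in the first coordinate, and bounded second derivative. As $L\to\infty$, the indicator therefore converges weak$^*$ in $L^\infty$ to $1/2$.

For an absolutely continuous probability measure, indicators of half-spaces are relatively compact in $L^1$. Their errors consequently converge uniformly to $1/2$. ∎

### A.2. Proofs of Theorems 2 and 3

We work in Gaussian space, with $X$ a standard Gaussian vector. All $L^p$ and Sobolev norms refer to its law. Write
$$T_sh(x)=\mathbb E\,h\big(sx+\sqrt{1-s^2}X\big),\qquad \delta V=x\cdot V-\operatorname{div}V.$$
The operator $\delta$ is the adjoint of the gradient. On Hermite polynomials of degree $k$, the operators $T_s$ and $\delta\nabla$ act as $s^k$ and $k$.

**Lemma 2 (Gaussian approximation).** Let $F_1,F_2\in W^{2,2}$ satisfy
$$\|\nabla F_i\|\le2,\qquad \mathbb E\|\nabla^2F_i\|_{\rm op}^2\le\epsilon^2,\qquad \operatorname{Var}F_i\ge v_0>0.$$
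Put $V_i=\int_0^1T_s\nabla F_i\,ds$ and $K_{ij}=\nabla F_i\cdot V_j$. Then
$$\delta V_i=F_i-\mathbb EF_i,\qquad \|V_i\|\le2,\qquad \|K_{ij}-\operatorname{Cov}(F_i,F_j)\|_2\le\|\nabla K_{ij}\|_2\le3\epsilon .$$
Let $(N_1,N_2)$ be Gaussian with the same mean and covariance as $(F_1,F_2)$. The Wasserstein distance $W_1(F_i,N_i)$ is $O(\epsilon)$. The two vectors assign probabilities differing by $O(\epsilon^{1/3})$ to every quadrant and coordinate half-plane. These constants depend only on $v_0$.

*Proof.* The identity for $\delta V_i$ follows from the Hermite expansion. It implies $\mathbb EK_{ij}=\operatorname{Cov}(F_i,F_j)$.

Jensen's inequality gives $\|V_i\|\le2$. Since $\nabla V_i=\int_0^1sT_s\nabla^2F_i\,ds$, it also gives $\mathbb E\|\nabla V_i\|_{\rm op}^2\le\epsilon^2/4$. The product rule and the Gaussian Poincaré inequality now yield the bounds on $K_{ij}$.

The Malliavin–Stein inequalities (Nourdin and Peccati, 2012, Chapters 5 and 6) state that
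$$W_1(F_i,N_i)\le\sqrt{\frac{\operatorname{Var}K_{ii}}{\operatorname{Var}F_i}}$$
and that, for $h\in C^2(\mathbb R^2)$ and an absolute constant $C$,
$$|\mathbb Eh(F_1,F_2)-\mathbb Eh(N_1,N_2)|\le C\|\nabla^2h\|_\infty\max_{i,j}\sqrt{\operatorname{Var}K_{ij}}.$$
Bound a quadrant indicator above and below by functions smoothed at scale $\ell$. The resulting error is $O(\epsilon/\ell^2+\ell)$, because the Gaussian marginals have bounded densities. Take $\ell=\epsilon^{1/3}$. ∎

Now assume (2). We may suppose that $\varepsilon$ is sufficiently small in terms of $\Lambda$, since otherwise the claims hold by enlarging the constants. Note that $m^{-1/2}=O(\varepsilon)$.

**1. We lift the signed distance to Gaussian space.** Let $r=r(A)$, and let $d$ be the signed distance to $\partial A$, positive inside $A$. On $\{|d|<r\}$, it is smooth with unit gradient. Its Hessian eigenvalues there are $0$ and the negatives of (4) at $s=d$.

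On $\{|d|\le r/2\}$, it follows that $\|\nabla^2d\|_{\rm op}\le\cot(r/2)\le2/r$. If $\kappa(A)\le\Lambda$, the angles in (4) stay away from $\pm\pi/2$ on this set. In that case we also have
$$\|\nabla^2d\|_{\rm op}\le\kappa(A)+O(|d|).\tag{5}$$

The spherical Poincaré inequality gives $\operatorname{Var}_\sigma d\le1/(m-1)$. Both signs of $d$ have probability at least $1/\Lambda$. Chebyshev's inequality then bounds the mean, so $\mathbb E_\sigma d^2=O(1/m)$.

Choose a smooth odd function $\chi$ with $0\le\chi'\le1$ and $|\chi''|=O(1/r)$. We require $\chi(s)=s$ on $[0,r/4]$, and that $\chi$ be constant on $[r/2,\infty)$. Define
$$g=\chi(d),\qquad F(x)=\|x\|\,g(x/\|x\|).$$
Then $\hat A=\{F\ge0\}$ is the cone over $A$, and $\|\nabla F\|^2=\chi'(d)^2+g^2\le4$. The Hessian of $F$ vanishes in the radial direction. On $x^\perp$, it equals
$$\frac{\chi'(d)\nabla^2d+\chi''(d)\nabla d\otimes\nabla d+gI}{\|x\|}.$$

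The length and direction of $X$ are independent, and $\mathbb E\|X\|^{-2}=1/(m-2)$. Also $\sigma(|d|>r/4)=O(\varepsilon^2)$. Hence $F\in W^{2,2}$, with
$$\mathbb E\|\nabla^2F\|_{\rm op}^2=O(\varepsilon^2).$$

Let $c_k$ be the squared norm of the degree-$k$ Hermite component of $F$. Put $v=\operatorname{Var}F=\sum_{k\ge1}c_k$. Then $c_1=\|\mathbb E\nabla F\|^2$, and
$$\sum_{k\ge1}kc_k=\mathbb E\|\nabla F\|^2=1+O(\varepsilon^2).\tag{6}$$
If $\kappa(A)\le\Lambda$, then by (5) the numerator of the Hessian has Hilbert–Schmidt norm at most $\sqrt m\,(\kappa(A)+O(|d|))+O(1/r)$. Therefore
$$\sum_{k\ge1}k(k-1)c_k=\mathbb E\|\nabla^2F\|_{\rm HS}^2\le\kappa(A)^2+O(\varepsilon).\tag{7}$$

**2. We control integrals over the boundary.** Give $\Sigma=\partial\hat A$ its Gaussian surface measure. Its total mass $|\Sigma|$ is $\varphi(0)$ times the ratio of $\operatorname{area}(\partial A)$ to the area of the equator. In particular, $|\Sigma|\le P(A)$.

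The inward unit normal of $\Sigma$ is $\nabla F$. For bounded fields $V\in W^{1,2}$, the divergence theorem gives
$$\mathbb E[1_{\hat A}\,\delta V]=\int_\Sigma V\cdot\nabla F,$$
where boundary values are Sobolev traces. For bounded $\zeta\in W^{1,2}$, we have $\delta(\zeta V)=\zeta\,\delta V-\nabla\zeta\cdot V$. Thus
$$\Big|\int_\Sigma\zeta\,V\cdot\nabla F\Big|\le\|\zeta\|_2\|\delta V\|_2+\|V\|_\infty\|\nabla\zeta\|_1.\tag{8}$$

**3. We bound the variance from below.** If $\kappa(A)\le\Lambda$, then (6), (7) and Cauchy–Schwarz give
$$v\ge\frac{(\sum kc_k)^2}{\sum k^2c_k}\ge c(\Lambda)>0.$$

Otherwise $P(A)\le\Lambda$. Define
$$W=\int_0^1s^{-1}\nabla T_s1_{\hat A}\,ds.$$
The bound $\|\nabla T_s1_{\hat A}\|\le s/\sqrt{1-s^2}$ gives $\|W\|\le\pi/2$. The Hermite expansion gives $\delta W=1_{\hat A}-p$ and $\mathbb E\|\nabla W\|_{\rm HS}^2\le1$.

Consequently $\psi=W\cdot\nabla F$ is bounded, and $\|\nabla\psi\|_2=O(1)$. Integration by parts gives
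$$\mathbb E\psi^2=\mathbb E[(F-\mathbb EF)\,\delta(\psi W)]=O(\sqrt v).$$
Apply (8) to the field $W$, with $\zeta=\psi|\psi|$. We obtain
$$\int_\Sigma|\psi|^3=O(\|\psi\|_2)=O(v^{1/4}).$$
On the other hand, $\int_\Sigma\psi=p(1-p)$. Hölder's inequality yields
$$p^3(1-p)^3\le|\Sigma|^2\,O(v^{1/4}).$$
So $v\ge c(\Lambda)>0$ in this case too, and Lemma 2 applies to $F$.

**4. We identify the area and the class mean.** Take $V$ and $K=V\cdot\nabla F$ from Lemma 2. Put $I=\varphi(\Phi^{-1}(p))$ and
$$M=\mathbb E[(F-\mathbb EF)1_{\hat A}]=\int_\Sigma K.$$
The number $M$ is the integral over $[1-p,1]$ of the quantile function of $F-\mathbb EF$. The distance $W_1$ is the $L^1$ distance between quantile functions. Lemma 2 therefore gives
$$M=\sqrt v\,I+O(\varepsilon).$$

Apply (8) with $\zeta=1-v/\max(K,v)$. Here $\zeta K=(K-v)_+$, and both $\|\zeta\|_2$ and $\|\nabla\zeta\|_2$ are $O(\varepsilon)$. Hence
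$$M\le v|\Sigma|+O(\varepsilon).$$
If $\kappa(A)\le\Lambda$, this is an equality up to $O(\varepsilon)$. Indeed, $\|\delta\nabla F\|_2^2=\sum k^2c_k=O(1)$ in that case, so we may apply (8) to the field $\nabla F$ with $\zeta=K-v$.

For a unit vector $e$, let $a_e=\mathbb E\,\partial_eF$. Then
$$v\,\mathbb E[(e\cdot X)1_{\hat A}]-a_eM=\int_\Sigma(\partial_eF-a_e)K-\int_\Sigma(K-v)\,\partial_eF.$$
The Poincaré inequality gives $\|\partial_eF-a_e\|_2\le\|\nabla\partial_eF\|_2=O(\varepsilon)$. Both integrals are therefore $O(\varepsilon)$, by (8) with the fields $V$ and $e$ respectively. This holds uniformly in $e$, so
$$\mathbb E[X1_{\hat A}]=I\,\frac{\mathbb E\nabla F}{\sqrt v}+O(\varepsilon).$$

A cap of measure $p$ has curvature $O(m^{-1/2})$ and reach at least $1$ for large $m$. For this cap, (6) and (7) show that $v$ and $c_1$ both equal $1+O(m^{-1/2})$. The preceding formulas then show that its cone has Gaussian perimeter $I+O(m^{-1/2})$, and a first moment of length $I+O(m^{-1/2})$.

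Passing from a class to its cone multiplies area and mean by factors depending only on $m$. Taking ratios with the cap gives
$$\beta(A)=\frac{\mathbb E\nabla F}{\sqrt v}+O(\varepsilon),\qquad q^2=\frac{c_1}v+O(\varepsilon),\qquad P^2\ge\frac1v-O(\varepsilon).\tag{9}$$
When $\kappa(A)\le\Lambda$, the last relation improves to $P^2=1/v+O(\varepsilon)$.

**Proof of Theorem 2.** The cone over a cap with center $e$ has the form $\{e\cdot X\ge h\|X\|/\sqrt m\}$. Outside an event of probability $O(m^{-1/2})$, we have $|\|X\|/\sqrt m-1|\le m^{-1/4}$. The cone then differs from $\{e\cdot X\ge h\}$ only where $|e\cdot X-h|\le|h|m^{-1/4}$. This event has probability $O(m^{-1/4})$, uniformly in $h$.

Apply Lemma 2 to $F$ and $e\cdot X$. By (9), their correlation is $e\cdot\beta(A)+O(\varepsilon)$. The limit law follows from (1) and the Lipschitz dependence of $\Gamma$ on its marginals.

Up to $O(\varepsilon^{1/3})$, the error of the mean probe is
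$$2\big(\Gamma_1(p,p)-\Gamma_q(p,p)\big)\le\frac1\pi\arccos q,$$
where we used (1) again.

For a general probe of measure $p'$, the corresponding expression is $p+p'-2\Gamma_\varrho(p,p')$, with $|\varrho|\le q$. At $p=1/2$, this is the error of a rule that predicts the sign of $Z$ from $Z'$. The best such rule has error $\frac1\pi\arccos|\varrho|$. Lipschitz dependence on $p$ completes the proof. ∎

**Proof of Theorem 3.** Equations (6) and (9) give
$$q^2=2-\frac1v+\frac1v\sum_{k\ge3}(k-2)c_k+O(\varepsilon).\tag{10}$$
The sum is nonnegative, so (9) proves part 1.

For part 2, use $k-1\le k(k-1)/2$ in (6) and (7). This gives
$$v\ge1-\kappa^2/2-O(\varepsilon),\tag{11}$$
which we substitute into (10).

For part 3, write $Y=\rho X+\sqrt{1-\rho^2}X'$ with $X'$ independent of $X$. Lemma 2 applies to $F(X)$ and $F(Y)$ as functions of $(X,X')$. Their correlation is $v^{-1}\sum_{k\ge1}c_k\rho^k$. Standard normals with correlation $\varrho$ have different signs with probability $\frac1\pi\arccos\varrho$. Hence
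$$\cos(\pi\eta_\rho)=\frac1v\sum_{k\ge1}c_k\rho^k+O\big(\varepsilon^{1/3}+|p-\tfrac12|\big).\tag{12}$$
By (9), the main term is at most $q^2\rho+(1-q^2)\rho^2+O(\varepsilon)$. Rearranging proves the claim. ∎

### A.3. Proofs of Sharpness and Theorem 4

**Proof of Proposition 3.** Put $r=\operatorname{arccot}\kappa$, so that $\cos r=b/\sqrt2$ and $\cos2r=-a^2$.

**Geometry.** In each hemisphere, the defining expression in (3) is strictly monotone along meridians. Consequently $\partial A_\kappa$ is a continuous graph over the equator $\{u_0=0\}$, and it is connected.

On the part with $u_0\le0$, we have $\|y\|\ge1/\sqrt2$. The inward normal is
$$\nu=\frac{(a,\ by/\|y\|,\ 0)-\cos r\,u}{\sin r}.$$
Differentiating shows that every principal curvature equals $\kappa$ or $\kappa(1-\sqrt2/\|y\|)$. Both values lie in $[-\kappa,\kappa]$. The other part is treated in the same way.

The two parts meet where $u_0=0$ and $\|y\|=\|z\|$. There, both normals equal
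$$\frac1{\sin r}\Big(a,\ \frac{by}{2\|y\|},\ -\frac{bz}{2\|z\|}\Big).$$
Thus the boundary is $C^{1,1}$, with curvature at most $\kappa$ almost everywhere.

To obtain a smooth boundary, start with $A_{\kappa'}$ for $\kappa'<\kappa$ close to $\kappa$. Near its boundary, the signed distance has Hessian norm at most $\kappa'+O(|d|)$ alm everywhere. Average this distance against a smooth density of rotations concentrated near the identity. The resulting smooth function has gradient length $1+o(1)$ and Hessian norm at most $\kappa'+o(1)$ on its zero set. This zero set is $C^1$-close to the original boundary, so it is connected, and its curvature is at most $\kappa$. We let $\kappa'\to\kappa$ and make the effect of smoothing negligible as $m\to\infty$.

**Limits.** Write $u=X/\|X\|$. The central limit theorem gives
$$\sqrt m\,\Big(u_0,\ \|y\|-\tfrac1{\sqrt2},\ \|z\|-\tfrac1{\sqrt2}\Big)\Longrightarrow\Big(Z_1,\ \tfrac12Z_2,\ -\tfrac12Z_2\Big),$$
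where $Z_1,Z_2$ are independent standard normals. The limiting label is $1\{aZ_1+bZ_2/2\ge0\}$, so $p\to1/2$.

By symmetry, the mean of $A_\kappa$ lies on the $u_0$-axis. Since $\sqrt m\,u_0$ is uniformly integrable,
$$q^2\longrightarrow\frac{a^2}{a^2+b^2/4}=\frac{2-2\kappa^2}{2-\kappa^2}.$$

Theorem 1 gives reach at least $\pi/4$, so $\varepsilon\to0$. Comparing this limit with (10) and (11) forces
$$v\to1-\kappa^2/2,\qquad \sum_{k\ge3}c_k\to0.$$
The remaining claims follow from $P^2=1/v+O(\varepsilon)$ and (12). ∎

**Proof of sharpness in Theorem 1.** Fix unit vectors $y,z$ in the two coordinate blocks. Every point of the form $(a,by',0)$ is at distance $2r$ from every point of the form $(-a,0,bz')$, for unit $y',z'$. By (3), the open caps of radius $r$ about points of the first kind lie in $A_\kappa$. Those about points of the second kind lie in its complement.

Hence $(0,\pm y,0)$ lie in $A_\kappa$, while $(0,0,\pm z)$ lie outside it. All four points are at distance at least
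$$r-\arcsin a=w(\kappa)$$
from the boundary.

A cap containing an antipodal pair contains at least one point of every antipodal pair. So no cap classifies all four points correctly. The smoothing above preserves their distances from the boundary up to an arbitrarily small error. ∎

**Proof of Theorem 4.** Fix $0<\kappa<1$. If $\min(p,1-p)\le E(\kappa)$, a constant probe suffices.

Otherwise (2) holds with $\Lambda=1/E(\kappa)$, and Theorem 1 gives $\varepsilon=O(m^{-1/2})$. Theorems 2 and 3 now give
$$\operatorname{err}(A)\le\frac1\pi\arccos\sqrt{\frac{2-2\kappa^2}{2-\kappa^2}}+C_\kappa m^{-1/6}=E(\kappa)+C_\kappa m^{-1/6}.$$
Proposition 3 and the lower bound in Theorem 2 give the matching limit.

Finally, $E_m(\kappa)$ is nondecreasing in $\kappa$ and is at most $1/2$. Letting $\kappa\uparrow1$ settles the case $\kappa\ge1$. ∎

### A.4. Proof of Proposition 2

We may assume $\lambda\le1$. Normalize $e^{-t\|u-u'\|^2}$ to a Markov density $k(u,u')$ with respect to $\sigma$. Draw $U\sim\mu$, and then draw $U'$ from $k(U,\cdot)$.

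The kernel is positive definite and Markov, so its eigenvalues lie in $[0,1]$. Expanding in spherical harmonics gives
$$\Big\|\int k(u,\cdot)\,d\mu(u)\Big\|_{L^2(\sigma)}^2\le\iint k\,d\mu\,d\mu=e^\Delta.$$
The law of $U'$ is therefore within total variation $\frac12\sqrt{e^\Delta-1}$ of $\sigma$.

Let $\theta=\operatorname{dist}(U,U')$. The variable $s=1-\cos\theta$ has density on $[0,2]$ proportional to
$$e^{-2ts}s^{(m-3)/2}(2-s)^{(m-3)/2}.$$
The last factor is decreasing. Comparison with a Gamma law gives $\mathbb Es\le(m-1)/(4t)$, and hence $\mathbb E\theta^2=O(m/t)$. Given $U$ and $\theta$, the direction from $U$ to $U'$ is uniform in the tangent space.

Let $h$ be either the function $g$ from Appendix A.2 or the affine function $e\cdot u-\cos R$ defining $H$. In both cases $\|\nabla h\|\le1$ and $\|\nabla^2h\|_{\rm op}=O(1/r(A))$. Taylor's formula along the geodesic gives
$$\sqrt m\,\mathbb E|h(U')-h(U)|=O\big(\sqrt{m/t}+\lambda\big)=O(\sqrt\lambda).$$
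By Markov's inequality, both scaled increments are at most $\lambda^{1/4}$, except with probability $O(\lambda^{1/4})$.

Outside this event, either sign can change only if $\sqrt m\,|h(U')|\le\lambda^{1/4}$. Under $\sigma$, this has probability $O(\lambda^{1/4}+\varepsilon^{1/3})$. For $g$, the estimate follows from Lemma 2 and $\Pr[\|X\|>2\sqrt m]=O(1/m)$. For the affine function, it follows from the bounded density of $\sqrt m\,e\cdot u$.

Apply the total variation bound once to the union of these two boundary layers and once to $A\triangle H$. Adding the errors proves the proposition. ∎
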